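# MINIMAL CUTS: MINIMAX ESTIMATION OF EDGES BY PENALIZING PERIMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an object from a $d$-dimensional periodic image observed in Gaussian white noise. The boundary has Hölder regularity $1<\alpha\le2$. The gray levels are bounded and lie on opposite sides of a known gap inside and outside the object. The estimator is the classical minimal cut: mollify the data, then minimize misfit plus a multiple of Euclidean perimeter. Equivalently, it is a level set of the total variation denoiser.

Although it uses no directional dictionary, this estimator attains the minimax rate $\varepsilon^{2\alpha/(\alpha+d-1)}$ for misclassified volume, with no logarithmic factor, in dimensions $d=2,3,4$. It can be tuned from the data without knowing $\alpha$. Dimension four is the limit: for $d\ge5$ and $\alpha=2$, no bandwidth and no bounded penalty weight give the minimax rate over the class.

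The proof reduces every shape to a ball by monotonicity, and then uses the invariance of white noise under volume-preserving shears.

*Key words and phrases.* Minimax estimation, edges, perimeter penalty, total variation, wedgelets, random interfaces, critical dimension.

## 1. Introduction

Suppose that an image $f$ on the unit torus $\mathbb T^d$, $d\ge2$, is observed in white noise of known level $\varepsilon$:

$$dY=f\,dx+\varepsilon\,dW. \tag{1.1}$$

The image shows an object $\Omega$ against a background, in the sense that

$$\tfrac34\le f\le1\ \text{ on }\Omega,\qquad 0\le f\le\tfrac14\ \text{ off }\Omega. \tag{1.2}$$

No smoothness of the gray levels is assumed. We estimate $\Omega$ with loss $|\hat\Omega\triangle\Omega|$. For a black-and-white image $f=1_\Omega$, this is the squared $L^2$ error.

### 1.1. *Edges and their minimax rate*

Fix $1<\alpha\le2$. Say that $f\in\mathrm{EDGE}^\alpha(M)$ if (1.2) holds with $\Omega=\{G>0\}$, where

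$$|\nabla G|\le M,\qquad |\nabla G(x)-\nabla G(x')|\le M|x-x'|^{\alpha-1},\qquad |G|+|\nabla G|\ge1.$$

We take $M$ larger than a dimensional constant. The object may have several components and holes. Star-shaped objects with $C^\alpha$ boundaries, as in Donoho [14, Section 8.2], are included. The minimax risk is of order

$$r_\varepsilon=\varepsilon^{2\alpha/(\alpha+d-1)}; \tag{1.3}$$

see Korostelev and Tsybakov [21] and Mammen and Tsybakov [23]. Section 7.1 recalls the short argument for our setting.

In the plane, wavelet thresholding cannot improve on the rate $\varepsilon$, whereas $r_\varepsilon=\varepsilon^{4/3}$ for $\alpha=2$. Wedgelets [14] were introduced to close this gap, and do so up to a logarithm. Curvelets [4] and bandlets [15] followed, and the search for simple denoisers with this rate continues [10]. These constructions all supply the estimator with elements at many scales and orientations.

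### 1.2. *Perimeter*

An older method charges an edge for its length. Let $K$ be a smooth radial probability density supported in the unit ball. Put $K_\delta=\delta^{-d}K(\cdot/\delta)$ and $Y_\delta=K_\delta*dY$. The *minimal cut* at level $\tau$ is

$$\hat\Omega_\tau\in\operatorname*{argmin}_{A\subset\mathbb T^d}\Big\{\lambda\operatorname{Per}(A)+\int_A(\tau-Y_\delta)\,dx\Big\}. \tag{1.4}$$

The default level is $\tau=1/2$. Some mollification is needed for the minimum to be finite.

This is the continuum form of the posterior mode under an Ising prior [17, 18]. It is also the two-phase Mumford–Shah or Chan–Vese problem with fixed gray levels [24, 8]. It is solved by a convex program: if

$$\hat f=\operatorname*{argmin}_v\Big\{\tfrac12\|v-Y_\delta\|_2^2+\lambda\int|Dv|\Big\} \tag{1.5}$$

is the Rudin–Osher–Fatemi denoiser [27], then $\{\hat f>\tau\}$ solves (1.4); see [5].

The general risk bounds for total variation in the plane are of the wavelet order, up to logarithms [20]. Donoho [14, Section 9.2.2] suggests that denoising calls for description length rather than arclength. We show that, for locating the edge, arclength is enough.

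### 1.3. *Results*

1. *Optimality.* For $d=2,3,4$ and $1<\alpha\le2$, the suitably tuned minimal cut has risk $O(r_\varepsilon)$ uniformly over $\mathrm{EDGE}^\alpha(M)$ (Theorem 6.1). For $\alpha=2$, the weight $\lambda$ can be a constant independent of the noise level. For $d=3,4$ we take $\delta\asymp r_\varepsilon$. In the plane, $\delta$ may be anything between $r_\varepsilon$ and an arbitrarily high fixed power of $\varepsilon$.
2. *A critical dimension.* For $d\ge5$, every minimal cut with bounded $\lambda$ has maximum risk over $\mathrm{EDGE}^2(M)$ of larger order than $r_\varepsilon$ (Theorem 6.2). The loss is at least a power of $\log(1/\varepsilon)$ for $d=5$, and at least a power of $1/\varepsilon$ for $d\ge6$.
3. *Adaptation.* For $d\le4$, choosing $(\lambda,\delta)$ by sample splitting gives the rate $r_\varepsilon$ for every $\alpha\in(1,2]$ and every $M$ (Theorem 7.2).

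The rate (1.3) is known, and model selection can attain such rates without logarithms [2]. What is new is that (1.4) attains it, and in which dimensions.

### 1.4. *Why perimeter suffices*

This subsection is heuristic. Push an edge out by a bump of width $t$ and height $t^\alpha$. The misfit grows by $t^{d-1+\alpha}$, and the noise offers a gain of $\varepsilon t^{(d-1+\alpha)/2}$. These balance when $t^\alpha=r_\varepsilon$. Apart from a curvature term, the perimeter grows only quadratically in the slope, by $t^{d-1}t^{2\alpha-2}$. The weight $\lambda\asymp t^{2-\alpha}$ therefore suppresses narrower bumps, and it is just small enough not to straighten the true edge. In effect the cut averages the data over a thin $t\times\cdots\times t\times t^\alpha$ plate, whose orientation it finds for itself.

The difficulty is that the cut also follows the noise at all finer scales. For $d\le4$ these ripples contribute little volume, but they can carry most of the energy. The usual analysis compares the criterion at the estimate with the criterion at the truth, and so counts that energy as error. In dimension four, with $\alpha=2$, it would give only about $r_\varepsilon^{1/2}$.

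We compare the estimate with a *sheared copy of itself*, which keeps the ripples and removes the coarse displacement. Shears preserve the law of white noise, so the energy of the ripples cancels.

## 2. Minimal cuts

We use standard facts on sets of finite perimeter [22]. Each set is identified with its points of density one, so that an inclusion up to null sets is a true inclusion. Write $B_t$ for the ball of radius $t$ about the origin.

**LEMMA 2.1.** *Let $g_1<g_2$ be bounded functions. Suppose that $A_1$ minimizes $\operatorname{Per}(A)+\int_Ag_1$ over all sets, and that $A_2$ minimizes $\operatorname{Per}(A)+\int_Ag_2$ over the subsets of a given set. Then $A_2\subset A_1$.*

PROOF. Compare $A_1$ with $A_1\cup A_2$ and $A_2$ with $A_1\cap A_2$, and add. Since
$$\operatorname{Per}(A_1\cup A_2)+\operatorname{Per}(A_1\cap A_2)\le\operatorname{Per}(A_1)+\operatorname{Per}(A_2),$$
we get $\int_{A_2\setminus A_1}(g_1-g_2)\ge0$. □

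This well-known principle will reduce all shapes and all $\alpha$ to one problem. From here through Section 5, $d\in\{2,3,4\}$. Let $\ell$ be small, and put

$$h=\ell^2,\qquad \kappa^2=\ell^{d+1}.$$

Here $\kappa$ is a noise level, and $\ell$ and $h$ are the width and height of the critical bump. For a fixed $A_0$, assume

$$h/A_0\le\delta\le A_0h\quad(d=3,4),\qquad h^{A_0}\le\delta\le A_0h\quad(d=2). \tag{2.1}$$

Let $\eta=\kappa K_\delta*dW$ on $\mathbb R^d$. Let $g=-3d$ on $B_1$ and $g=21d$ elsewhere. The *ball problem* is to minimize

$$F(D)=\operatorname{Per}(D)+\int_D(g-\eta),\qquad D\subset B_2. \tag{2.2}$$

Minimizers are closed under intersection. We let $D$ be the smallest, so that its law is rotation invariant.

Constants in Sections 2–5, including those implied by $\lesssim$, depend only on $d$, $K$ and $A_0$. An event is *negligible* if its probability is $O(\ell^k)$ for every $k$.

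**PROPOSITION 2.2.** *Under (2.1), $\mathbb E|D\triangle B_1|\lesssim h$, and the event $B_{3/4}\not\subset D$ is negligible.*

## 3. The ball problem

This section states four lemmas, which are proved in Section 5. We fix the auxiliary scales

$$z=\ell^{0.49},\qquad w=\ell^{0.96},\qquad\theta=\ell^{0.3}.$$

Let $\Sigma$ be the unit sphere and $e(x)=x/|x|$. We use the coordinates

$$x=R(y)\,\omega,\qquad \omega\in\Sigma,\qquad R(y)=(1+d\cdot y)^{1/d}.$$

Lebesgue measure is then the product of surface measure in $\omega$ and length in $y$, and $\Sigma=\{y=0\}$. For a field $\xi$ and a function $u$ on $\Sigma$, write

$$\xi[u]=\int_\Sigma\int_0^{u(\omega)}\xi(\omega,y)\,dy\,d\omega .$$

### 3.1. *Noise as a divergence*

Let $\xi$ be a smooth centered Gaussian field supported in $B_3$, and let $a$ be a bounded function on $\Sigma$. Say that $\xi$ has *amplitude* $a$ if its covariance vanishes at distances above $4\delta$ and

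$$\mathbb E\,\xi(x)^2+\delta^2\,\mathbb E|\nabla\xi(x)|^2\le a(e(x))^2\kappa^2\delta^{-d}.$$

The field $\eta$, smoothly cut off outside $B_2$, has constant amplitude. Put $m(y)=(1+|y|/h)^{1/16}$.

**LEMMA 3.1.** *Let $\xi$ have amplitude $a$. On $\{1/4\le|x|\le2\}$ we can write $\xi=\operatorname{div}_\omega\zeta^\omega+\partial_y\zeta^y$, with smooth fields satisfying*

$$|\zeta^\omega(\omega,y)|\le\ell^{1/2}m(y)Z(\omega),\qquad|\zeta^y(\omega,y)|\le\ell Z(\omega).$$

*The random function $Z$ obeys $\mathbb E\|Z\|_2^2\lesssim\|a\|_2^2$, and $\mathbb EZ(\omega)^p\le C_p\|a\|_\infty^p$ for every $p\ge1$.*

For small Lipschitz $u$, the divergence theorem then gives

$$\xi[u]=\int_\Sigma\big\{\zeta^y(\omega,u)-\zeta^y(\omega,0)-\zeta^\omega(\omega,u)\cdot\nabla u\big\}\,d\omega. \tag{3.1}$$

We also need a cruder, uniform version for $\eta$.

**LEMMA 3.2.** *Outside a negligible event, $\eta=\operatorname{div}\zeta+\eta_0$ on $\overline B_2$, with $\zeta$ smooth and*

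$$|\eta_0|\le1,\qquad|\eta|\le\ell^{-C},\qquad|\zeta|\le z,\qquad|\zeta\cdot e|\le z^2\ \text{ for }|x|\ge\tfrac12 .$$

### 3.2. *The cut is a graph*

**LEMMA 3.3.** *When the conclusions of Lemma 3.2 hold, $D=\{y<u(\omega)\}$ up to a null set, where $\|u\|_\infty\le w$ and $\operatorname{Lip}u\le\theta$.*

For any small Lipschitz function $v$, we have $F(\{y<v\})-F(B_1)=\mathcal E(v)-\eta[v]$, where

$$\mathcal E(v)=\int_\Sigma\{Q(v,\nabla v)+U(v)\}\,d\omega,$$

$$Q(y,p)=\big(R^{2d-2}+R^{-2}|p|^2\big)^{1/2}-R^{d-1},\qquad U(y)=R^{d-1}-1+g(y)\,y .$$

Since $(R^{d-1})'=(d-1)/R$, for small $y\ne0$ we have

$$U(0)=0,\qquad 1\le\operatorname{sign}(y)\,U'(y)\le C. \tag{3.2}$$

For small $y$ and $p$ we also have $Q\ge|p|^2/4$, and $Q=\frac12|p|^2+Q_1$ with

$$|\partial_yQ_1|\lesssim|p|^2,\qquad|\partial_pQ_1|\lesssim(|y|+|p|^2)|p|. \tag{3.3}$$

Define the weighted Dirichlet energy $\mathcal D(v)=\int_\Sigma m(v)^2|\nabla v|^2$.

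**LEMMA 3.4.** *There is a random variable $J\ge1$, with every moment bounded uniformly in $\ell$, such that the function $u$ of Lemma 3.3 satisfies*

$$\mathcal D(u)\le J\ell\,\max(1,\|u\|_1/h)^{1/4}.$$

These lemmas place the cut within about $\ell$ of the sphere. The next section improves $\ell$ to $\ell^2$ in mean.

## 4. Shearing

### 4.1. *Comparison with a sheared copy*

For $h\le r\le2|\Sigma|w$, put $q=(hr)^{1/4}$. For small $\ell$,

$$\ell\le q,\qquad r\le q,\qquad\theta^2r\le q^2. \tag{4.1}$$

Define the deterministic classes

$$\mathcal V_r=\{v:\|v\|_\infty\le w,\ \operatorname{Lip}v\le\theta,\ \|v\|_1\le r\},\qquad \mathcal U_r=\{v\in\mathcal V_r:\mathcal D(v)\le q^2/\ell\}.$$

For a smooth $\varphi\in\mathcal V_r$, let

$$\Psi=\sup_{v\in2\mathcal V_r}\{\eta[v]-\mathcal E(v)\},\qquad \Psi_\varphi=\sup_{v\in\mathcal U_r}\{\eta[v]-\mathcal E(v-\varphi)\}.$$

If the minimizer $u$ belongs to $\mathcal U_r$, it attains $\Psi$ and competes in $\Psi_\varphi$. In that case

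$$\mathcal E(u)-\mathcal E(u-\varphi)\le\Psi_\varphi-\Psi. \tag{4.2}$$

**LEMMA 4.1.** *For each smooth $\varphi\in\mathcal V_r$ and each $s>0$, with probability at least $1-2e^{-s}$,*

$$\Psi_\varphi-\Psi\le Cq\|\varphi\|_{H^1}+4\kappa\sqrt{rs}.$$

PROOF. The variance of $\eta[v]$ is at most $\kappa^2\|v\|_1\le2\kappa^2r$. By Gaussian concentration, a one-sided deviation of either supremum from its mean exceeds $2\kappa\sqrt{rs}$ with probability at most $e^{-s}$. It remains to compare the means.

The shear $\Phi(\omega,y)=(\omega,y-\varphi(\omega))$ preserves volume on the shell $\{1/2<|x|<3/2\}$. Transport $W$ by $\Phi$ on this shell, and complete it with independent white noise off the image. The result $W'$ is a white noise, so $\eta'=\kappa K_\delta*dW'$ has the law of $\eta$.

Let $\xi$ be $\eta'\circ\Phi-\eta$ multiplied by a fixed smooth cutoff, supported in $\{3/4<|x|<5/4\}$ and equal to one near $\Sigma$. A change of variables gives, for $v\in\mathcal U_r$,

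$$\eta[v]=\eta'[v-\varphi]-\eta'[-\varphi]-\xi[v].$$

Now $v-\varphi\in2\mathcal V_r$ and $\mathbb E\,\eta'[-\varphi]=0$. Hence

$$\mathbb E\Psi_\varphi\le\mathbb E\Psi+\mathbb E\sup_{v\in\mathcal U_r}|\xi[v]|. \tag{4.3}$$

Before the cutoff,

$$\xi(x)=\kappa\int\{K_\delta(\Phi x-\Phi x')-K_\delta(x-x')\}\,dW(x').$$

Since $\Phi$ is $C^1$-close to the identity, this kernel vanishes unless $|x-x'|\le2\delta$. For such pairs,

$$|\Phi x-\Phi x'-(x-x')|\lesssim|\varphi(\omega)-\varphi(\omega')|+\delta|\varphi(\omega)|,\qquad|D\Phi(x)-I|\lesssim|\varphi(\omega)|+|\nabla\varphi(\omega)|.$$

By the mean value theorem applied to $K_\delta$ and $\nabla K_\delta$, the field $\xi$ has amplitude $a$, where

$$a(\omega)^2=C\Big(\varphi(\omega)^2+|\nabla\varphi(\omega)|^2+\delta^{-d-1}\!\int_{|\omega'-\omega|\le C\delta}\!|\varphi(\omega)-\varphi(\omega')|^2\,d\omega'\Big).$$

The usual bound for difference quotients gives $\|a\|_2\lesssim\|\varphi\|_{H^1}$. By Lemma 3.1 and (3.1), uniformly over $\mathcal U_r$,

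$$|\xi[v]|\le2\ell\|Z\|_1+\ell^{1/2}\|Z\|_2\,\mathcal D(v)^{1/2}\lesssim q\|Z\|_2.$$

So the last term of (4.3) is $\lesssim q\|\varphi\|_{H^1}$. □

### 4.2. *Choosing the shear*

We want $\varphi$ to be a smoothed version of $u$, drawn from a small deterministic list. For $j\ge0$, let $L_j=2^j/\ell$, and let $S_j=\exp(\Delta/L_j^2)$ be the heat operator on $\Sigma$. It is an average of rotations, so it maps $\mathcal V_r$ into itself. Put

$$N_j(v)=\|\nabla S_jv\|_2,\qquad N_*(v)=\max_{j\ge0}2^{-3j/4}N_j(v).$$

The sequence $N_j(v)$ is nondecreasing and bounded, so the maximum exists.

Every eigenvalue $\mu$ of $-\Delta$ satisfies

$$(1-e^{-2\mu/L_j^2})^2\lesssim\min(1,\mu\ell^2)\lesssim\sum_{i\ge0}L_i^{-2}\mu\, e^{-2\mu/L_i^2}.$$

Consequently, for all $j$,

$$\|v-S_j^2v\|_2^2\lesssim\sum_iL_i^{-2}N_i(v)^2\le\ell^2N_*(v)^2\sum_i2^{-i/2}\lesssim\ell^2N_*(v)^2. \tag{4.4}$$

**LEMMA 4.2.** *Outside a negligible event, the following holds for all dyadic $r\in[h,2|\Sigma|w]$, all dyadic $b\in[q,1]$ and all $j\ge0$. If the minimizer satisfies $u\in\mathcal U_r$ and $N_{j+1}(u)\le b$, then*

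$$\tfrac12N_j(u)^2+\|u\|_1\le\frac{b^2}{100}+C\big(\ell N_*(u)+2^{3j/2}q^2\big). \tag{4.5}$$

PROOF. Consider the functions $v\in\mathcal U_r$ with $N_{j+1}(v)\le b$. Their means are $O(r)$, and $r\le b$. So the functions $S_{j+1}v$ lie in a ball of radius $Cb$ in $H^1(\Sigma)$. The unit ball of $H^1(\Sigma)$ has $L^2$ entropy $O(s^{-(d-1)})$ at radius $s$ [3]. We can therefore choose a deterministic list of such functions $v'$, of log-cardinality $O(L_j^{d-1})$, so that each $v$ has a partner with

$$\|S_{j+1}(v-v')\|_2\le\frac b{20L_j}.$$

Apply Lemma 4.1 to every $\varphi=S_j^2v'$, with $s$ a large multiple of $L_j^{d-1}$. The failure probabilities, summed over the lists and over $r,b,j$, are negligible. We have $\|\nabla\varphi\|_2\le b$ and $\|\varphi\|_{H^1}\lesssim b$. Moreover,

$$\kappa\big(rL_j^{d-1}\big)^{1/2}=2^{j(d-1)/2}q^2\le2^{3j/2}q^2,$$

because $d\le4$. Let $u'$ be the partner of $u$, and take $\varphi=S_j^2u'$. Then (4.2) gives

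$$\mathcal E(u)-\mathcal E(u-\varphi)\le Cqb+C2^{3j/2}q^2. \tag{4.6}$$

We bound the left side from below in three parts.

*The quadratic part.* Let $\psi=S_j(u'-u)$. Since $S_j=S_{j+1}^4$, we have $\|\psi\|_2\le\ell b$ and $\|\nabla\psi\|_2\le L_{j+1}b/(20L_j)=b/10$. Thus

$$\begin{aligned}\langle\nabla u,\nabla\varphi\rangle-\tfrac12\|\nabla\varphi\|_2^2&\ge\langle\nabla S_ju,\nabla S_ju'\rangle-\tfrac12\|\nabla S_ju'\|_2^2\\&=\tfrac12N_j(u)^2-\tfrac12\|\nabla\psi\|_2^2\ \ge\ \tfrac12N_j(u)^2-\frac{b^2}{200}.\end{aligned}$$

*The potential.* We have $u-\varphi=(u-S_j^2u)-S_j\psi$. By (3.2) and (4.4),

$$\int\{U(u)-U(u-\varphi)\}\ge\|u\|_1-C\ell N_*(u)-C\ell b.$$

*The remainder.* By (3.3), the contribution of $Q_1$ is bounded in absolute value by a constant times

$$\theta^2\|\varphi\|_1+(w+\theta^2)(\|\nabla u\|_2+b)\,b\ \lesssim\ q^2+qb+\theta^2b^2.$$

Here we used (4.1), $\|\nabla u\|_2\le q\ell^{-1/2}$ and $w\le\theta^2\le\ell^{1/2}$.

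Insert these bounds in (4.6). Since $\ell\le q$ and $C(qb+\theta^2b^2)\le b^2/200+C'q^2$ for small $\ell$, we obtain (4.5). □

### 4.3. *Proof of Proposition 2.2*

The second assertion follows from Lemmas 3.2 and 3.3. For the first, discard the negligible events above. Then $|D\triangle B_1|=\|u\|_1$, and it suffices to show that $\|u\|_1\lesssim J^4h$.

Suppose that $\|u\|_1>J^4h$, and choose a dyadic $r$ with $r/2<\|u\|_1\le r$. By Lemma 3.4, $\mathcal D(u)\le\ell(r/h)^{1/2}=q^2/\ell$. So $u\in\mathcal U_r$.

First let $j$ attain the maximum defining $N_*=N_*(u)$. Then $N_{j+1}\le2N_j$, and we can apply (4.5) with a dyadic $b$ satisfying $b^2\le4q^2+16N_j^2$. This yields

$$2^{3j/2}N_*^2=N_j^2\lesssim\ell N_*+2^{3j/2}q^2,$$

so $N_*\lesssim q$.

In particular $N_1\lesssim q$, so we may apply (4.5) again, with $j=0$ and $b\asymp q$. It gives

$$r/2<\|u\|_1\lesssim q^2=\sqrt{hr}.$$

Hence $r\lesssim h$. □

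## 5. Proofs of key lemmas

### 5.1. *Proof of Lemma 3.1*

We use two elementary bounds. Suppose that a centered field $X$ has variance at most $s(x)^2$, and is uncorrelated beyond distance $C\delta$. Then, for any kernel $\Gamma$,

$$\mathbb E\Big|\int\Gamma X\Big|^2\le\int s(x)^2|\Gamma(x)|\int_{|x'-x|\le C\delta}|\Gamma(x')|\,dx'\,dx. \tag{5.1}$$

Also, on an interval $I$ of length comparable to $\delta$,

$$\sup_I|X|\lesssim\delta^{-1}\int_I(|X|+\delta|X'|). \tag{5.2}$$

*Dimensions three and four.* Let $\bar\xi(y)$ be the mean of $\xi(\cdot,y)$ over $\Sigma$, and set

$$\zeta^\omega=\nabla_\omega\Delta_\omega^{-1}(\xi-\bar\xi),\qquad\zeta^y=\int_0^y\bar\xi .$$

By (5.1), $\mathbb E\bar\xi(y)^2\lesssim\kappa^2\delta^{-1}\|a\|_2^2\lesssim\ell^2\|a\|_2^2$. So $\sup|\zeta^y|\le\int|\bar\xi|$ has $L^p(\mathbb P)$ norm at most $C_p\ell\|a\|_2$.

The kernel of $\nabla_\omega\Delta_\omega^{-1}$ is $O(t^{2-d})$, where $t=|\omega-\omega'|$. By (5.1),

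$$\mathbb E|\zeta^\omega|^2+\delta^2\,\mathbb E|\partial_y\zeta^\omega|^2\lesssim\frac{\kappa^2}\delta\int_\Sigma a(\omega')^2\,t^{2-d}(\delta+t)^{2-d}\,d\omega'=:\ell\,\tilde a(\omega)^2.$$

The kernel on the right has total mass of order $\kappa^2\delta^{-1}\int_0^2(\delta+t)^{2-d}dt$. This is $O(\ell^2\log(1/\ell))$ for $d=3$ and $O(\ell)$ for $d=4$. Hence $\|\tilde a\|_2\lesssim\|a\|_2$ and $\|\tilde a\|_\infty\lesssim\|a\|_\infty$.

Split the range of $y$ into intervals $I_k$ of length comparable to $h$, at distance comparable to $|k|h$ from zero. By (5.2) and the equivalence of Gaussian moments,

$$\mathbb E\sup_y\big(|\zeta^\omega(\omega,y)|/m(y)\big)^p\le C_p\,\ell^{p/2}\tilde a(\omega)^p\sum_k(1+|k|)^{-p/16}.$$

The sum converges for $p\ge32$, and lower moments follow. Take

$$Z(\omega)=\sup_y\max\big\{\ell^{-1/2}|\zeta^\omega|/m(y),\ \ell^{-1}|\zeta^y|\big\}.$$

*Dimension two.* Use the Newtonian field $\zeta=(x/2\pi|x|^2)*\xi$, for which $\operatorname{div}\zeta=\xi$. For $0<\gamma<1$ we have $(\delta+t)^{-1}\le\delta^{-\gamma}t^{\gamma-1}$. Apply (5.1) and integrate out the radius of $x'$. Uniformly for $1/4\le|x|\le2$,

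$$\mathbb E|\zeta(x)|^2+\delta^2\,\mathbb E|\nabla\zeta(x)|^2\le C_\gamma\kappa^2\delta^{-\gamma}\tilde a(\omega)^2,\qquad\tilde a(\omega)^2=\int_\Sigma\frac{a(\omega')^2}{|\omega-\omega'|^{1-\gamma}}\,d\omega'.$$

Again $\tilde a$ is controlled by $a$ in $L^2$ and in $L^\infty$. Using (5.2) on $O(1/\delta)$ intervals, the $L^p(\mathbb P)$ norm of $\sup_y|\zeta(\omega,y)|$ is at most $C_{p,\gamma}\,\kappa\,\delta^{-\gamma/2-1/p}\,\tilde a(\omega)$. Since $\kappa=\ell^{3/2}$ and $\delta\ge\ell^{2A_0}$, this is at most $C_p\ell\,\tilde a(\omega)$ for small fixed $\gamma$ and all large $p$. Define $Z$ as before from the coordinate components of $\zeta$. □

### 5.2. *Proof of Lemma 3.2*

Apply Section 5.1 to $\eta$, cut off outside $B_2$. The resulting field has tangential and radial components with standard deviations $O(\ell^{1/2})$ and $O(\ell)$, respectively. For $d=2$ it is defined on all of $B_2$ with the same bounds, and we take $\eta_0=0$.

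For $d=3,4$, (5.1) shows that the Newtonian field of $\eta$ has variance $O(\kappa^2\delta^{2-d})=O(\ell)$. Use it inside $B_{1/4}$, and join the two fields by a smooth partition of unity in $B_{1/2}\setminus B_{1/4}$. This leaves a remainder $\eta_0$ with standard deviation $O(\ell^{1/2})$.

The first derivatives of all these fields have standard deviations bounded by a power of $1/\ell$. Suppose that a Gaussian field $X$ has standard deviation at most $s$, and that its gradient has standard deviation at most $s\ell^{-C}$. The Sobolev inequality on cells of diameter $\ell^C$ gives $\mathbb E\sup|X|^p\le C_p\ell^{-Cd}s^p$ for $p>d$. Hence $\sup|X|\le s\ell^{-0.005}$ outside a negligible event. All the stated bounds follow. □

### 5.3. *Proof of Lemma 3.3*

This argument is deterministic. Let $\mu$ be the perimeter measure of $D$, and $\nu$ its outer normal.

Let $X$ be either the field $x/t$ on $B_t$, with $3/4\le t\le1$, or the field $e$ on $\{|x|\ge1/2\}$. Lemma 3.2 gives $|X+2\zeta|\le1+4z^2$, and therefore

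$$1-(X+\zeta)\cdot\nu\ge\tfrac12(1-X\cdot\nu)-2z^2. \tag{5.3}$$

*Step 1: the boundary is near the sphere.* For $3/4<t<1$, let $V(t)=|B_t\setminus D|$, $P=\mu(B_t)$ and $X=x/t$. Integrals against $\mu$ are over $B_t$. For almost every $t$, comparison with $D\cup B_t$ gives

$$P-|V'|+(3d-1)V+\int_{B_t\setminus D}\operatorname{div}\zeta\le0.$$

By the divergence theorem, $|V'|=\int X\cdot\nu\,d\mu+(d/t)V$, and the last integral is at least $-z^2|V'|-\int\zeta\cdot\nu\,d\mu$. So

$$\int\{1-(X+\zeta)\cdot\nu\}\,d\mu+V\le z^2|V'|. \tag{5.4}$$

For $1<t<2$, take instead $V(t)=|D\setminus B_t|$, $P=\mu(\mathbb R^d\setminus B_t)$ and $X=e$, and integrate outside $B_t$. Comparison with $D\cap B_t$ gives

$$P-|V'|+(21d-1)V-\int_{D\setminus B_t}\operatorname{div}\zeta\le0.$$

Here $|V'|\le\int e\cdot\nu\,d\mu\le|V'|+CV$, so (5.4) holds again.

In both cases, put $I=\int(1-X\cdot\nu)\,d\mu\ge0$. Then $P\le I+|V'|+CV$. By (5.3) and (5.4), $I/2+V\le z^2|V'|+2z^2P$. Hence $I+V\lesssim z^2|V'|$ and $P\lesssim|V'|$. With the isoperimetric inequality, we obtain

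$$V\lesssim z^2|V'|,\qquad V^{1-1/d}\lesssim|V'|.$$

The first inequality gives $V(1\pm w/4)\lesssim\exp(-cw/z^2)=\exp(-c\ell^{-0.02})$. The second says that $V^{1/d}$, while positive, falls at least linearly as $t$ moves away from 1. So $V(1\pm w/2)=0$, that is,

$$B_{1-w/2}\subset D\subset B_{1+w/2}. \tag{5.5}$$

*Step 2: density.* Put $s_0=\ell^{0.32}$, so that $w=s_0^3$, $z\le s_0$ and $z\theta\le s_0^2$. Fix a point $x$ of the reduced boundary, and let $B=B(x,s)$ with $s\le2s_0$. If $D'\triangle D\Subset B$, minimality gives

$$\operatorname{Per}(D;B)-\operatorname{Per}(D';B)\le C|D\triangle D'|+\int_B\zeta\cdot\nu\,d\mu-\int_B\zeta\cdot\nu'\,d\mu', \tag{5.6}$$

where primes refer to $D'$. Now $|\zeta|\le z$ and $|D\triangle D'|\lesssim s\{\operatorname{Per}(D;B)+\operatorname{Per}(D';B)\}$. It follows that $\operatorname{Per}(D;B)\le2\operatorname{Per}(D';B)$. The standard density estimates for such quasiminimal sets [11] give

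$$\mu(B(x,s))\asymp s^{d-1}. \tag{5.7}$$

*Step 3: flatness at scale $s_0$.* Let $n=e(x)$ and

$$T(s)^2=s^{1-d}\int_{B(x,s)}|\nu-n|^2\,d\mu.$$

By (5.5), there is a generic $s\in(s_0,2s_0)$ for which the boundary of $B=B(x,s)$ meets $D\triangle B_1$ in area $O(ws_0^{d-2})$. Replace $D$ by $B_1$ inside $B$. With $\chi=1_D-1_{B_1}$, minimality gives

$$\mu(B)-|\Sigma\cap B|-\int_B\chi\operatorname{div}\zeta\lesssim ws_0^{d-2}.$$

The divergence theorem gives

$$\int_B\chi\operatorname{div}(e+\zeta)=\int_B(e+\zeta)\cdot\nu\,d\mu-\int_{\Sigma\cap B}(1+\zeta\cdot e)+O(ws_0^{d-2}),$$

and $\int_B\chi\operatorname{div}e=O(ws_0^{d-1})$. Combining these with (5.3) and (5.7),

$$\int_B(1-e\cdot\nu)\,d\mu\lesssim(w/s_0+z^2)\,s_0^{d-1}\lesssim s_0^{d+1}.$$

Since $|e-n|\lesssim s_0$ on $B$, we conclude that $T(s_0)\lesssim s_0$.

*Step 4: flatness at all scales.* For $B=B(x,s)$, define

$$\operatorname{Exc}(s)=s^{1-d}\Big(\mu(B)-\Big|\int_B\nu\,d\mu\Big|\Big),\qquad \operatorname{Dev}(s)=s^{1-d}\Big(\mu(B)-\inf_{D'\triangle D\Subset B}\operatorname{Per}(D';B)\Big).$$

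We use De Giorgi's lemma in the form due to Tamanini [28]. There are dimensional constants $\gamma\in(0,1)$, $\sigma_0>0$ and $C$ such that, for a set of finite perimeter,

$$\operatorname{Exc}(s)\le\sigma_0\quad\Longrightarrow\quad\operatorname{Exc}(\gamma s)\le\tfrac12\operatorname{Exc}(s)+C\operatorname{Dev}(s). \tag{5.8}$$

We claim that, for $s\le s_0$,

$$\operatorname{Dev}(s)\lesssim\min\{s_0^2+zT(s),\ \ell^{-C}s\}. \tag{5.9}$$

The second bound follows directly from minimality and $|\eta|\le\ell^{-C}$.

For the first, note that by (5.5), $\partial D\cap B$ lies in a slab of width $O(w+s^2)$ orthogonal to $n$. Truncating a competitor at the faces of the slab does not increase its perimeter in $B$. So we may assume that $|D\triangle D'|\lesssim s_0^2s^{d-1}$, and also that $\mu'(B)\le\mu(B)$. As $\int_B\nu'd\mu'=\int_B\nu\,d\mu$, the latter implies

$$\int_B|\nu'-n|^2d\mu'\le\int_B|\nu-n|^2d\mu.$$

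Finally, $|\zeta\cdot\nu|\le z^2+Czs+z|\nu-n|$, and likewise for $\nu'$. Now (5.6), (5.7) and the Cauchy–Schwarz inequality give (5.9).

Let $s_j=\gamma^js_0$, and let $\nu_j$ be the unit vector in the direction of $\int_{B(x,s_j)}\nu\,d\mu$. Then $2\operatorname{Exc}(s_j)=s_j^{1-d}\int_{B(x,s_j)}|\nu-\nu_j|^2d\mu$. By (5.7), $|\nu_{j+1}-\nu_j|\lesssim\operatorname{Exc}(s_j)^{1/2}$. Step 3 gives $|\nu_0-n|\lesssim s_0$ and $\operatorname{Exc}(s_0)\lesssim s_0^2$. Hence

$$T(s_j)+|\nu_j-n|\lesssim s_0+\sum_{i\le j}\operatorname{Exc}(s_i)^{1/2}. \tag{5.10}$$

Suppose that $T(s_i)\le\theta$ for all $i\le j$. Then $\operatorname{Dev}(s_i)\lesssim s_0^2$ for those $i$. By (5.8), $\operatorname{Exc}(s_i)\lesssim s_0^2$ for $i\le j+1$, with a constant independent of $j$. So $T(s_{j+1})\lesssim(j+2)s_0$, which is less than $\theta$ as long as $j\le\log^2(1/\ell)$. By induction, $\operatorname{Exc}(s_j)\lesssim s_0^2$ throughout this range.

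Beyond this range, the second bound in (5.9) is below $s_0^2$ and decays geometrically. By (5.8), the bound on the excess then decays geometrically too. Thus the whole sum in (5.10) is $O(s_0\log^2(1/\ell))=o(\theta)$.

Since $\nu_j\to\nu(x)$, we have $|\nu-e|=o(\theta)$ uniformly on the reduced boundary. In our coordinates this gives $\partial_y1_D\le0$ and $|\nabla_\omega1_D|\le\theta|\partial_y1_D|$ as measures. The first inequality makes $D$ the subgraph of a function $u$. The second, integrated in $y$, gives $|\nabla u|\le\theta$. Finally, (5.5) gives $|u|\le w$. □

### 5.4. *Proof of Lemma 3.4*

Let $Z$ be given by Lemma 3.1 for $\eta$. For $t\ge0$, compare $u$ with its truncation to $[-t,t]$. By (3.2), truncation does not increase the potential term. So minimality and (3.1) give

$$\tfrac14\int_{|u|>t}|\nabla u|^2\le\int_{|u|>t}\big\{2\ell Z+\ell^{1/2}Z\,m(u)|\nabla u|\big\}.$$

Therefore $\int_{|u|>t}|\nabla u|^2\lesssim\ell\int_{|u|>t}(1+Z^2)m(u)^2$. Integrate this against the measure $d(m(t)^2)$ on $t>0$, and add the case $t=0$. The result is

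$$\mathcal D(u)\lesssim\ell\int(1+Z^2)m(u)^4\le\ell\,\|1+Z^2\|_2\Big(\int(1+|u|/h)^{1/2}\Big)^{1/2}.$$

Jensen's inequality completes the proof, with $J=C\|1+Z^2\|_2$. □

## 6. Main result

We return to model (1.1). Put $t=\varepsilon^{2/(\alpha+d-1)}$, so that $r_\varepsilon=t^\alpha$.

**THEOREM 6.1.** *Let $d\in\{2,3,4\}$ and $1<\alpha\le2$. There is $c_0=c_0(d,\alpha,M,K)>0$ with the following property. Fix $A_1\ge2$, and suppose that*

$$c_0t^{2-\alpha}/A_1\le\lambda\le c_0t^{2-\alpha},$$

$$r_\varepsilon/A_1\le\delta\le r_\varepsilon\quad(d=3,4),\qquad\varepsilon^{A_1}\le\delta\le r_\varepsilon\quad(d=2).$$

*Then, for all small $\varepsilon$ and all $\tau\in[3/8,5/8]$, every measurable solution of (1.4) satisfies*

$$\sup_{f\in\mathrm{EDGE}^\alpha(M)}\mathbb E|\hat\Omega_\tau\triangle\Omega|\le C\,\varepsilon^{2\alpha/(\alpha+d-1)},$$

*where $C$ depends only on $d,\alpha,M,K$ and $A_1$.*

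**THEOREM 6.2.** *Let $d\ge5$ and $\lambda_0<\infty$. There is $c>0$ such that, for all small $\varepsilon$, all $0<\lambda\le\lambda_0$, all $0<\delta\le1/8$ and all $\tau\in[0,1]$,*

$$\sup_{f\in\mathrm{EDGE}^2(M)}\mathbb E|\hat\Omega_\tau\triangle\Omega|\ge c\,\big(\varepsilon^2\log(1/\varepsilon)\big)^{1/(d-2)}.$$

The ratio of this bound to the minimax rate $\varepsilon^{4/(d+1)}$ is of order $\log^{1/3}(1/\varepsilon)$ for $d=5$. For $d\ge6$ it grows at least like a power of $1/\varepsilon$. The restriction to bounded $\lambda$ is natural. By the isoperimetric inequality, once $\lambda$ exceeds a dimensional constant, (1.4) returns $\emptyset$ or $\mathbb T^d$ on every noiseless image.

### 6.1. *Comparison with a ball*

Let $\rho=32d\lambda$, and take $c_0$ small enough that $\rho\le1/(12M)$. Suppose that $B(x_0,\rho+\delta)\subset\Omega$. Then $\tau-K_\delta*f$ is at most $-1/8$ on $B(x_0,\rho)$, and at most $5/8$ everywhere.

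Rescale $B(x_0,\rho)$ to $B_1$, and divide the criterion (1.4) by $\lambda\rho^{d-1}$. The perimeter now has weight one. The deterministic part of the integrand is at most $-4d$ on $B_1$ and at most $20d$ elsewhere, so it is strictly below $g$. On $B_2$, the noise is that of the ball problem with bandwidth $\delta/\rho$ and

$$\kappa=32d\,\varepsilon\rho^{-d/2}\asymp t^{(\alpha-1)(d+1)/2}.$$

Thus $\ell\asymp t^{\alpha-1}$ and $\rho h\asymp r_\varepsilon$. Since $\alpha>1$, the scale $\ell$ is of the order of a positive power of $\varepsilon$. So (2.1) holds for some fixed $A_0$, and negligible events have probability $O(r_\varepsilon)$.

By Lemma 2.1, the rescaled $\hat\Omega_\tau$ contains $D$. Let $p(s)$ be the probability that $D$ misses a given point of norm $1-s$. By rotation invariance, this does not depend on the point. Hence

$$|x-x_0|=(1-s)\rho\quad\Longrightarrow\quad\mathbb P(x\notin\hat\Omega_\tau)\le p(s). \tag{6.1}$$

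Proposition 2.2 gives

$$\rho\int_0^{1/2}p(s)\,ds\lesssim r_\varepsilon,\qquad p(1/2)\lesssim r_\varepsilon. \tag{6.2}$$

### 6.2. *Completion of the proof of Theorem 6.1*

Let $G_t=K_t*G$. Then

$$|G-G_t|\le Mr_\varepsilon,\qquad|\nabla G-\nabla G_t|\le Mt^{\alpha-1},\qquad\|\nabla^2G_t\|\le CMt^{\alpha-2}.$$

Take $c_0$ small enough that the last bound is at most $1/(4\rho)$.

For small $t$, we have $|\nabla G_t|\ge1/4$ wherever $|G_t|\le1/2$. The gradient of $G_t$ is Hölder continuous uniformly in $t$. So this region is covered by boundedly many balls, on each of which some directional derivative of $G_t$ exceeds $1/8$. Consequently, the image of Lebesgue measure under $G_t$ has a bounded density on $[-1/2,1/2]$.

Consider a point $x$ with $G_t(x)>4Mr_\varepsilon$, and put

$$s(x)=\min\{G_t(x)/(2M\rho),\ 1/2\}.$$

We claim that (6.1) applies to $x$ with $s=s(x)$.

If $G_t(x)>1/2$, then $B(x,3\rho)\subset\Omega$, and any center at the required distance will do.

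Otherwise, let $n$ be the direction of $\nabla G_t(x)$. Every point $x+v$ of $B(x+\rho n,\rho)$ satisfies $v\cdot n\ge|v|^2/(2\rho)$. By Taylor's formula, $G_t\ge G_t(x)$ on this ball. Translate the ball by $-s(x)\rho n$ and increase its radius by $\delta$. On the new ball,

$$G\ge G_t(x)-Ms(x)\rho-M\delta-Mr_\varepsilon>0.$$

This proves the claim.

The remaining points of $\Omega$ satisfy $|G_t|\le4Mr_\varepsilon$, and so fill a volume $O(r_\varepsilon)$. By the bounded density and (6.2),

$$\mathbb E|\Omega\setminus\hat\Omega_\tau|\lesssim r_\varepsilon+\rho\int_0^{1/2}p(s)\,ds+p(1/2)\lesssim r_\varepsilon .$$

The complement of $\hat\Omega_\tau$ solves (1.4) with $(f,W,\tau)$ replaced by $(1-f,-W,1-\tau)$. The same argument, applied to $-G$, bounds $\mathbb E|\hat\Omega_\tau\setminus\Omega|$. □

### 6.3. *Proof of Theorem 6.2*

Write $\mathcal R$ for the maximum risk. We show that a large bandwidth blurs the edge, and that a small one creates spurious droplets.

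*Blur.* Take concentric balls $\Omega_1$ and $\Omega_2$ of radii $1/4$ and $1/4+c\delta$. Let

$$f_1=\tfrac14+\tfrac341_{\Omega_1},\qquad f_2=\tfrac341_{\Omega_2}.$$

Both images belong to the class. For small $c$ we have $K_\delta*1_{\Omega_2\setminus\Omega_1}\le1/4$, so $K_\delta*f_2<K_\delta*f_1$ everywhere. Give the two images the same noise. By Lemma 2.1, the cut for $f_2$ is contained in the cut for $f_1$. Every point of $\Omega_2\setminus\Omega_1$ is therefore misclassified in at least one of the two problems. Hence

$$\mathcal R\ge c\delta. \tag{6.3}$$

*Droplets.* Take $f=1_{\Omega_1}$, write $\eta=\varepsilon K_\delta*dW$, and let $B=B(x,\delta)$. Every $A\subset B$ has $\operatorname{Per}(A)\ge(d/\delta)|A|$, with equality for $A=B$. Thus

$$\operatorname{Per}(\hat\Omega_\tau\cup B)-\operatorname{Per}(\hat\Omega_\tau)\le\operatorname{Per}(B)-\operatorname{Per}(\hat\Omega_\tau\cap B)\le(d/\delta)\,|B\setminus\hat\Omega_\tau|.$$

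It follows that $B\subset\hat\Omega_\tau$ whenever $\eta>1+\lambda_0d/\delta$ throughout $B$.

By scaling, there is a constant $C_0$ such that $\inf_B\eta>-C_0\varepsilon\delta^{-d/2}$ with probability at least $1/2$. Shift $dW$ by the function

$$\varepsilon^{-1}\big(1+\lambda_0d/\delta+C_0\varepsilon\delta^{-d/2}\big)1_{B(x,2\delta)},$$

whose squared $L^2$ norm is $s^2\le C(1+\delta^{d-2}/\varepsilon^2)$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mathbb P(x\in\hat\Omega_\tau)\ge\frac14e^{-s^2}$. Integrating over $x\notin\Omega_1$,

$$\mathcal R\ge c\exp(-C\delta^{d-2}/\varepsilon^2). \tag{6.4}$$

If $C\delta^{d-2}/\varepsilon^2\le d^{-1}\log(1/\varepsilon)$, then (6.4) gives $\mathcal R\ge c\varepsilon^{1/d}$, which exceeds the asserted bound. Otherwise, (6.3) gives the asserted bound. □

## 7. Generalization

### 7.1. *Unknown regularity*

We use a standard selection bound.

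**LEMMA 7.1.** *Assume (1.2). Let $\hat A$ minimize $|A|/2-Y(A)$ over a finite family $\mathcal A$ of sets. Then*

$$\mathbb E|\hat A\triangle\Omega|\lesssim\min_{A\in\mathcal A}|A\triangle\Omega|+\varepsilon^2\log(2\#\mathcal A).$$

PROOF. Put $v_A=|A\triangle\Omega|$. The criterion at $A$, minus its value at $\Omega$, has mean in $[v_A/4,v_A/2]$. Its random part is $\varepsilon\sqrt{v_A}\,X_A$, with $X_A$ standard normal. So for every $A$,

$$v_{\hat A}/4\le v_A/2+\varepsilon\big(\sqrt{v_{\hat A}}+\sqrt{v_A}\big)\max_{A'}|X_{A'}|.$$

Solve for $v_{\hat A}$ and use $\mathbb E\max X_{A'}^2\lesssim\log(2\#\mathcal A)$. □

This also confirms (1.3) in every dimension. The objects in our class have an $r_\varepsilon$-net of log-cardinality $O(r_\varepsilon^{-(d-1)/\alpha})$ [16], and the lemma gives the upper bound. For the lower bound, perturb a ball by about $t^{1-d}$ disjoint bumps of width $t$ and height $ct^\alpha$. Each has volume of order $\varepsilon^2$, so Assouad's lemma gives risk at least $ct^{1-d}\varepsilon^2=cr_\varepsilon$. This uses only black-and-white images.

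Now let $\tilde W$ be an independent white noise. The processes $Y^\pm=Y\pm\varepsilon\tilde W$ are independent observations of $f$ at noise level $\sqrt2\,\varepsilon$. From $Y^+$, compute $\hat\Omega_{1/2}$ for every pair of dyadic numbers $\lambda,\delta\in[\varepsilon^2,1/8]$. Select one of these cuts by applying Lemma 7.1 to $Y^-$, and call it $\hat\Omega^*$.

**THEOREM 7.2.** *Let $d\in\{2,3,4\}$. For every $1<\alpha\le2$ and every $M$,*

$$\sup_{f\in\mathrm{EDGE}^\alpha(M)}\mathbb E|\hat\Omega^*\triangle\Omega|=O(r_\varepsilon).$$

PROOF. For small $\varepsilon$, one of the $O(\log^2(1/\varepsilon))$ pairs satisfies the hypotheses of Theorem 6.1. Conditionally on $Y^+$, selection costs a constant factor and an additional $O(\varepsilon^2\log\log(1/\varepsilon))=o(r_\varepsilon)$. □

### 7.2. *Recovering the gray levels*

Let $d\le4$. Suppose in addition that $f=f_11_\Omega+f_01_{\Omega^c}$, where $f_0$ and $f_1$ lie in a Hölder ball of known order $\beta$. Divide the torus into $k^d$ cubes, and split each cube by $\hat\Omega_{1/2}$, computed from $Y^+$ as in Theorem 6.1. On each piece, fit a polynomial of degree less than $\beta$ to $Y^-$ by least squares.

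Conditionally on $Y^+$, the squared bias is $O(|\hat\Omega_{1/2}\triangle\Omega|+k^{-2\beta})$, and the variance is $O(\varepsilon^2k^d)$. With $k\asymp\varepsilon^{-2/(2\beta+d)}$, the mean squared error for the whole image is

$$O\big(\varepsilon^{2\alpha/(\alpha+d-1)}+\varepsilon^{4\beta/(2\beta+d)}\big).$$

For $d=\alpha=\beta=2$ this is $O(\varepsilon^{4/3})$, with no logarithm.

### 7.3. *Inexact computation*

The convex program (1.5) need not be solved exactly. Suppose that $\tilde f$ comes within $r_\varepsilon$ of its minimum value. Strong convexity gives $\|\tilde f-\hat f\|_2^2\le2r_\varepsilon$. So, outside a set of volume at most $128r_\varepsilon$,

$$\{\hat f>5/8\}\subset\{\tilde f>1/2\}\subset\{\hat f>3/8\}.$$

Under the hypotheses of Theorem 6.1, the set $\{\tilde f>1/2\}$ therefore also has risk $O(r_\varepsilon)$.

## 8. Discussion

### 8.1. *Remarks*

**8.1.1. *Scope.*** The theorems concern continuous white noise and Euclidean perimeter. The proof uses rotation invariance and the quadratic growth of area with slope. It does not cover the pixel-average model of [14], or nearest-neighbor lattice perimeters. Corners, junctions and the endpoint $\alpha=1$ are also excluded.

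**8.1.2. *Dimension five.*** In general dimension, the fluctuation term in Lemma 4.2 is $2^{j(d-1)/2}q^2$. The series in (4.4) would then be $\sum_i2^{i(d-5)/2}$, which diverges exactly when Theorem 6.2 applies. The blur half of that theorem uses the freedom in the gray levels allowed by (1.2). We have not proved the lower bound for the subclass of black-and-white images.

### 8.2. *Relations to other work*

**8.2.1. *Chan–Esedoḡlu and Allard.*** Without noise, the minimal cut with a small weight reproduces sets of bounded curvature exactly, and comparison with balls is a standard tool in that theory [7, 1]. Convergence of total variation level sets under perturbations that are small in $L^2$ is proved in [6]. In our regime the mollified noise is not small: its pointwise standard deviation tends to infinity.

**8.2.2. *Total variation denoising.*** Hütter and Rigollet [20] give risk bounds for lattice total variation, and Chatterjee and Goswami [9] obtain faster rates for images made of axis-parallel rectangles. Zhang [29] studies entrywise errors and level sets for the planar lattice estimator. We know of no earlier result giving the rate (1.3) on curved edges for a perimeter penalty.

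**8.2.3. *Interfaces in random media.*** The cut is a zero-temperature interface in a random field. Physicists have long regarded five as the dimension at which such interfaces cease to be rough [19]. Dembin, Elboim, Hadas and Peled [12], and Dembin, Elboim and Peled [13], combine shear invariance with concentration to bound the height fluctuations of lattice surfaces with quadratic energy. Otto, Palmieri and Wagner [25] study the related problem for curves in a Brownian potential.

The idea behind Lemma 4.1 comes from that literature. Here the symmetry is only approximate, since perimeter is not quadratic and mollification does not commute with shears. The minimizer is also not given as a graph. Lemmas 3.1–3.4 control these effects, and in dimension four Lemma 3.1 has no power of $\ell$ to spare. Regularity theory for almost minimizers was applied to planar curves in white noise by Ried and Wagner [26].
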